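# The price of causality in kernel models of passive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shali and van Waarde model a passive system as $Gu=\phi(u)^*Q\phi(u)u$, with $Q$ linear and nonnegative, and measure complexity by $\|Q\|$. We determine how large this norm must be when the model is causal by construction and the features are normalized. For systems with Lipschitz constant one on a horizon of $N$ samples, noncausal features achieve norm at most two. With the best causal features, the worst-case norm has exact order $N$ for passive systems and exact order $\log^2N$ for strictly incrementally passive systems. In contrast, every such system is a passive linear system with one state, scheduled causally by its input, whose gain is bounded independently of $N$.

## I. Introduction

Kernel methods identify a system by trading data fit against a norm that measures the complexity of the model. Physical properties such as causality and incremental dissipativity can be built into the model class [1]. This is useful only if systems with the property can still be represented with a moderate norm.

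For passivity, Shali and van Waarde [2] adapted the sum-of-squares models of [3] and proposed the class
$$Gu=\phi(u)^*Q\phi(u)u, \tag{1}$$
where $\phi$ is a feature map and $Q$ is a nonnegative linear operator. They proved a representer theorem for the regularizer $\|Q\|$ and left causality for later work. Wang and Forni [4] obtained causal models of the same form by taking $Q$ to be a passive filter and letting bounded causal features act pointwise in time. They showed that these models are passive, and remarked that their expressivity is hard to characterize.

In this paper, we ask what this causal structure costs in terms of the regularizer, when the feature map is chosen in the best possible way. On a horizon of $N$ samples, the cost has order $N$ for passive Lipschitz systems (Theorem 1) and order $\log^2N$ for strictly incrementally passive ones (Theorem 2). The lower bounds hold for every causal feature map. In particular, a strictly passive time-invariant system with one state cannot be uniformly approximated by the bounded models of [4]. The cost disappears if the linear dynamics themselves may be scheduled by the input (Theorem 3).

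To our knowledge, no bounds of this kind were known. The universality results for sum-of-squares models, see [3] and the discussion in [5], do not involve causality. Factorizations that exhibit passivity are studied in [6] for a given state-space model and storage function, whereas we start from an input-output operator and seek dimension-free bounds. The closest precedent for Theorem 3 is Lance's theorem [7], see also [8], on interpolating a trajectory by a causal linear contraction. Theorem 3 imposes passivity and a gain bound at once. Our proofs borrow energy tanks from robotics [9], the Hilbert matrix example for triangular truncation [10], a logarithmic Sobolev estimate in the spirit of [11], Whitney decompositions [12], and the running minimum of Skorokhod's reflection [13].

Sections II and III fix the notation and state the problem. Section IV collects elementary constructions. Sections V and VI treat the two classes of systems, and Section VII treats scheduled models. Section VIII illustrates the consequences for identification, and Section IX concludes.

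## II. Notation and preliminaries

We write $[N]=\{1,\dots,N\}$ and $x_\pm=\max(\pm x,0)$. All Hilbert spaces are real.

### A. Signal spaces

Let $\mathcal U=\ell_2([N],\mathbb R^m)$. The sample of $u$ at time $t$ is $u_t$. We use $|\cdot|$ for norms of samples and $\|\cdot\|$ for norms of signals and operators. The projection $P_t$ sets all samples after time $t$ to zero, and $P_0=0$. The *input energy* is $e_t=\|P_tu\|^2$. The impulse $\iota^t$ equals the first standard basis vector at time $t$ and vanishes elsewhere. Quotients by $|u_t|^2$ are taken to be zero when $u_t=0$.

### B. Passivity and causality

An operator $G$ is *causal* if $P_tG=P_tGP_t$ for all $t$. It is *nonnegative* if $\langle u,Gu\rangle\ge0$ for all $u$, and *passive* if the *supplied energy* $V_t=\langle P_tu,Gu\rangle$ is nonnegative for all $u$ and $t$. For causal operators, the last two notions coincide.

Let $Q$ be bounded, linear, causal and nonnegative, and let $S=(Q+Q^*)/2$. Since $0\le S\le\|Q\|I$ and $Q^*P_t=P_tQ^*P_t$, we have
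$$\|S\psi\|^2\le\|Q\|\langle\psi,S\psi\rangle,\qquad (Q\psi)_t=2(S\psi)_t\ \text{ if }\psi=P_{t-1}\psi. \tag{2}$$

## III. Problem formulation

**Definition 1.** A *causal factorization* of $G:\mathcal U\to\mathcal U$ is a representation (1) in which, for some Hilbert space $\mathcal F$:

1. $Q$ is a bounded, linear, causal and nonnegative operator on $\ell_2([N],\mathcal F)$;
2. $(\phi(u)v)_t=\phi_t(u)v_t$, where the linear map $\phi_t(u):\mathbb R^m\to\mathcal F$ depends only on $P_tu$.

Its *cost* is $\|Q\|\sup_u\|\phi(u)\|^2$. We denote the infimum of these costs by $\rho(G)$.

Any operator with a causal factorization is causal and passive. By scaling, $\rho(G)$ is the infimum of the regularizer $\|Q\|$ over features with $\|\phi(u)\|\le1$. Definition 1 is the structure of [4], enlarged to allow time-varying $Q$ and infinite-dimensional $\mathcal F$. As in [2], we do not require $\phi$ to be continuous.

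Let $\mathcal P_N$ be the set of causal, passive and $1$-Lipschitz operators on $\mathcal U$. For $0<\delta<1$, let $\mathcal M_{N,\delta}$ consist of those $G\in\mathcal P_N$ that satisfy
$$\langle u-v,Gu-Gv\rangle\ge\delta\|u-v\|^2\quad\text{for all }u,v\in\mathcal U.$$
We call these operators *strictly incrementally passive*.

**Problem 1.** Determine the growth in $N$ of $\sup\rho(G)$ over $\mathcal P_N$ and over $\mathcal M_{N,\delta}$.

All results below hold for every $m\ge1$, with constants independent of $m$.

## IV. Elementary factorizations

We begin with sums and with systems that never return energy.

**Lemma 1.** The following statements hold:

1. $\rho(G_1+G_2)\le\rho(G_1)+\rho(G_2)$;
2. if $G$ is causal, $\langle u_t,(Gu)_t\rangle\ge0$ and $|(Gu)_t|\le|u_t|$ for all $u$ and $t$, then $\rho(G)\le2$.

*Proof.* For 1), rescale two factorizations so that $\|Q_1\|=\|Q_2\|=1$, stack their features and use $Q_1\oplus Q_2$.

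For 2), write $(Gu)_t=\alpha_tu_t+j_t$ with $0\le\alpha_t\le1$, $j_t\perp u_t$ and $|j_t|\le|u_t|$. The first term is realized by $\phi_t=\sqrt{\alpha_t}I$ and $Q=I$. The matrix $J_t=(j_tu_t^\top-u_tj_t^\top)/|u_t|^2$ is a skew-symmetric contraction with $J_tu_t=j_t$. Hence the second term is realized by
$$\phi_t=\begin{bmatrix}I\\J_t\end{bmatrix},\qquad Q=\frac12\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
Both costs are at most one. ∎

If we treat an entire signal as a single sample, statement 2) shows that every $G\in\mathcal P_N$ has a *noncausal* representation (1) of cost at most two. Here we use that $G0=0$, which follows from passivity and continuity. Any growth of $\rho$ is therefore due to causality.

To store energy, we associate with $w\in\mathbb R^N$ the causal operator
$$(T_w\psi)_t=w(t)\Big(w(t)\psi_t+2\sum_{s<t}w(s)\psi_s\Big)$$
on scalar signals. It is nonnegative because $\langle\psi,T_w\psi\rangle=\langle w,\psi\rangle^2$. Its Frobenius norm gives $\|T_w\|\le\sqrt2\|w\|^2$.

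A *tank scheme* opens *tanks*, labelled by elements of a fixed countable set, as the input arrives. When tank $i$ is opened, it receives a *profile* $w_i\in\mathbb R^N$ that never changes. Its *level* $x_i(t)$ is zero before it is opened, and its *content* is $x_i(t)^2$. The tanks opened up to time $t$, their profiles and their levels up to time $t$ depend only on $P_tu$. The total content $X_t=\sum_ix_i(t)^2$ is finite.

**Lemma 2.** Suppose that a tank scheme satisfies, with the convention $0/0=0$,
$$\|w_i\|^2\le q,\qquad \sum_i\frac{(x_i(t)-x_i(t-1))^2}{w_i(t)^2}\le b|u_t|^2. \tag{3}$$
Then the operator $(Gu)_t=(X_t-X_{t-1})u_t/|u_t|^2$ satisfies $\rho(G)\le\sqrt2\,qb$.

*Proof.* Give $\mathcal F$ one coordinate for each pair $(i,w)$ with $\|w\|^2\le q$, and let $Q$ act on that coordinate as $T_w$. For each open tank, let row $(i,w_i)$ of $\phi_t(u)$ be
$$\frac{x_i(t)-x_i(t-1)}{w_i(t)|u_t|^2}\,u_t^\top,$$
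and let the other rows vanish. Then $\|\phi_t(u)\|^2\le b$. By telescoping, coordinate $(i,w_i)$ of $(Q\phi(u)u)_t$ is $w_i(t)(x_i(t)+x_i(t-1))$. Applying $\phi_t(u)^*$ gives $(Gu)_t$. ∎

## V. Passive systems

A tank pays in norm for every instant at which it can be accessed. The following example stores energy that can be withdrawn at any later instant.

**Example 1.** Let $f(\sigma)=\sigma/3+\sigma(2-\sigma)_+^2$ and
$$(G_\star u)_t=u_t\int_0^1f'(e_{t-1}+\theta|u_t|^2)\,d\theta .$$
This is a causal time-invariant system with the scalar state $e_{t-1}$. It is strictly passive, since $V_t=f(e_t)\ge e_t/3$.

We claim that $G_\star$ is $13$-Lipschitz for every $N$. On $[0,\infty)$, the function $f'$ is Lipschitz, $|f'|\le13/3$, and
$$\int_0^\infty\sigma f''(\sigma)^2d\sigma=\int_0^2\sigma(6\sigma-8)^2d\sigma=16.$$
Differentiate $G_\star$ in a unit direction at an input without zero samples. The factor $u_t$ contributes a signal of norm at most $13/3$. The derivative of $\sigma=e_{t-1}+\theta|u_t|^2$ has modulus at most $2\sqrt\sigma$, so the integral contributes a signal of squared norm at most
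$$4\sum_t\int_{e_{t-1}}^{e_t}\sigma f''(\sigma)^2d\sigma\le64.$$
Since $G_\star$ is locally Lipschitz and $13/3+8<13$, the claim follows.

Finally, $f(1)=4/3$ and $f(2)=2/3$ give
$$G_\star(\iota^1+\iota^t)=\tfrac43\iota^1-\tfrac23\iota^t,\qquad t=2,\dots,N. \tag{4}$$

The next lemma shows that this behaviour is expensive.

**Lemma 3.** Suppose that $\rho(G)<\infty$. Let $\beta_1=\langle\iota^1,G\iota^1\rangle$ and $\beta_t=\langle\iota^t,G(\iota^1+\iota^t)\rangle$ for $t\ge2$. Then
$$\sum_{t=2}^N(\beta_t)_-^2\le4\rho(G)\beta_1 .$$

*Proof.* Take a causal factorization with $\|\phi(u)\|\le1$ and let $\psi^1=\phi(\iota^1)\iota^1$. For $u=\iota^1+\iota^t$, we have $\phi(u)u=\psi^1+\psi^t$, where $\psi^t$ is supported at time $t$ and $\|\psi^t\|\le1$. By nonnegativity and (2),
$$\beta_t=\langle\psi^t,Q(\psi^1+\psi^t)\rangle\ge\langle\psi^t,Q\psi^1\rangle\ge-2|(S\psi^1)_t|.$$
The sum is thus at most $4\|S\psi^1\|^2\le4\|Q\|\beta_1$. ∎

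For the upper bound, we estimate the output in terms of the supplied energy.

**Lemma 4.** Let $G\in\mathcal P_N$ and $y=Gu$. For $0\le s<t\le N$,
$$\|(P_t-P_s)y\|\le2\sqrt{V_s}+\|(P_t-P_s)u\|. \tag{5}$$

*Proof.* Let $r=(I-P_s)GP_su$. Passivity at the input $P_su-r/2$, causality and the Lipschitz bound give
$$0\le V_s-\tfrac12\langle r,G(P_su-r/2)\rangle\le V_s-\tfrac14\|r\|^2.$$
Now (5) follows from $(P_t-P_s)y=(P_t-P_s)(r+GP_tu-GP_su)$. ∎

We can now solve the first half of Problem 1.

**Theorem 1.** For all $N\ge2$,
$$\frac{N-1}{156}\le\sup_{G\in\mathcal P_N}\rho(G)\le16N.$$

*Proof.* Lemma 3 and (4) give $\rho(G_\star)\ge(N-1)/12$. Since $G_\star/13\in\mathcal P_N$, the lower bound follows.

For the upper bound, let $x_t=\sqrt{V_t}$ and $\xi_t=x_t+x_{t-1}$. Split $y_t$ into its projection $y_t^\parallel$ onto the span of $u_t$ and the remainder $y_t^\perp$. By (5), $|y_t|\le2\xi_t+|u_t|$. We can therefore choose a multiple $j_t$ of $y_t^\perp$ with $|j_t|\le|u_t|$ and $|y_t^\perp-j_t|\le2\xi_t$. Moreover,
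$$|y_t^\parallel|^2\le2\xi_t|y_t^\parallel|+|V_t-V_{t-1}|\le2\xi_t|y_t^\parallel|+\xi_t^2,$$
so $|y_t^\parallel|\le(1+\sqrt2)\xi_t$. Hence $y_t=j_t+\xi_ta_t$ with $|a_t|^2\le10$, where we take $a_t=0$ if $\xi_t=0$.

Taking the inner product with $u_t$ shows that $\langle a_t,u_t\rangle=x_t-x_{t-1}$. Thus $\phi_t=a_t^\top$ and $Q=T_{(1,\dots,1)}$ realize $\xi_ta_t$ at cost at most $10\sqrt2N$. By Lemma 1, adding $j_t$ costs at most two more. ∎

## VI. Strictly incrementally passive systems

For the upper bound, we split the system into two parts. A tank scheme accounts for almost all of the energy that may be returned, and a bank of delay lines produces the remaining output.

Fix $N\ge2$ and $G\in\mathcal M_{N,\delta}$, and put
$$\varepsilon=\delta/2,\qquad F=G-\varepsilon I,\qquad K=\lceil\log_2N\rceil .$$
Expanding $\|Fu-Fv\|^2$ shows that $F\in\mathcal M_{N,\varepsilon}$. In this section, $C$ denotes constants that depend only on $\delta$.

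Given $u$, define $R(e_s)=FP_su\in\mathcal U$ for $s=0,\dots,N$. Interpolate affinely between these energies and set $R(\sigma)=0$ for $\sigma<0$. We write $R_j(\sigma)$ for the $j$th sample of $R(\sigma)$. The restriction of $R$ to $(-\infty,e_t]$ depends only on $P_tu$, and
$$\|R(\sigma)-R(\sigma')\|^2\le|\sigma-\sigma'|. \tag{6}$$
Indeed, (6) holds at the nodes, and within each interpolation interval, by the Lipschitz property. On a product of two different intervals, its left side is convex and its right side is affine, so it follows from the inequality at the corners.

### A. Delay lines

The first lemma realizes outputs that extract very little energy at each instant.

**Lemma 5.** Let $H$ be causal and suppose that, for all $u$ and $t$,
$$|(Hu)_t|\le2|(Fu)_t|+\sqrt{e_t/N},\qquad\langle u_t,(Hu)_t\rangle\ge-\frac{\varepsilon e_t}{2N}. \tag{7}$$
Then $\rho(\varepsilon I+H)\le CK^2$.

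*Proof.* For $0<\sigma\le e_N$ and $j\in[N]$, define
$$g(\sigma,j)=\frac{|R_j(\sigma)|^2}{\sigma}+\int_0^\sigma\frac{|R_j(\sigma)-R_j(\sigma')|^2}{(\sigma-\sigma'+\sigma/N)^2}\,d\sigma'.$$
By (6), $\sum_jg(\sigma,j)\le\lambda:=1+\ln(N+1)$. We first show that
$$|(Fu)_t|^2\le(K+2)\Big(\frac{e_t}N+32\int_0^{e_t}g(\sigma,t)\,d\sigma\Big). \tag{8}$$

We may assume $e_t>0$. Let $\ell_k=2^{-k}e_t$, let $I_k=[e_t-\ell_k,e_t-\ell_{k+1}]$ for $0\le k<K$, and let $I_K=[e_t-\ell_K,e_t]$. Denote the mean of $R_t$ over $I_k$ by $\mu_k$. Jensen's inequality and (6) give
$$|\mu_0|^2\le\int_{I_0}g(\sigma,t)\,d\sigma,\qquad|R_t(e_t)-\mu_K|^2\le e_t/N.$$
For $k<K$, we have $|I_k||I_{k+1}|\ge\ell_k^2/8$, and $\sigma-\sigma'+\sigma/N\le2\ell_k$ on $I_{k+1}\times I_k$. Another application of Jensen's inequality yields
$$|\mu_{k+1}-\mu_k|^2\le32\int_{I_{k+1}}g(\sigma,t)\,d\sigma.$$
The $K+2$ vectors just estimated sum to $R_t(e_t)=(Fu)_t$, so the Cauchy–Schwarz inequality proves (8).

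Let $p=1/(2N)+g/(2\lambda)$. Define $\psi_s\in\mathbb R^N$, with coordinates $k=0,\dots,N-1$, by
$$\psi_s(k)=\Big(\varepsilon\int_{e_{s-1}}^{e_s}p(\sigma,s+k)\,d\sigma\Big)^{1/2}$$
if $s+k\le N$, and by zero otherwise. Then $|\psi_s|^2\le\varepsilon|u_s|^2$. The delay bank $(\Delta\psi)_t(k)=\psi_{t-k}(k)$, with zero initial conditions, is a causal contraction, and $z_t=|(\Delta\psi)_t|$ satisfies
$$z_t^2=\varepsilon\int_0^{e_t}p(\sigma,t)\,d\sigma\ge\frac{\varepsilon e_t}{2N}.$$
By (7) and (8), $|(Hu)_t|\le CKz_t$, and $z_t'=(z_t^2+\langle u_t,(Hu)_t\rangle)^{1/2}$ is real.

Put $h_t=(Hu)_t/(z_t+z_t')$ and $\nu_t=(\Delta\psi)_t/z_t$, both zero if $z_t=0$. Consider
$$\phi_t=\begin{bmatrix}\psi_tu_t^\top/|u_t|^2\\ \nu_th_t^\top\end{bmatrix},\qquad Q=\begin{bmatrix}I&0\\2\Delta&I\end{bmatrix}.$$
The operator $Q$ is causal and nonnegative, $\|Q\|\le3$, and $\|\phi_t\|^2\le CK^2$. Since $\langle h_t,u_t\rangle=z_t'-z_t$, the output at time $t$ is
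$$\alpha_tu_t+h_t\big(2z_t+\langle h_t,u_t\rangle\big)=\alpha_tu_t+(Hu)_t,$$
where $\alpha_t=|\psi_t|^2/|u_t|^2\le\varepsilon$. Lemma 1 supplies the missing term $(\varepsilon-\alpha_t)u_t$. ∎

### B. Distribution of the stored energy

Let $\kappa=\varepsilon^2/(4N^3)$. We call $u$ *regular* if, for each $t$, either $u_t=0$ or $|u_t|^2\ge\kappa e_t$. Incremental passivity is used in the following lemma.

**Lemma 6.** On regular inputs, there is a tank scheme with total content $\langle P_tu,Fu\rangle$ that satisfies (3) with $q=CK^2$ and $b=C$.

*Proof.* Put $y=Fu$, $\eta=\varepsilon^2/144$ and $c=\varepsilon/4$.

*Step 1: blocks.* Let $\mathcal D_t$ be the set of maximal dyadic intervals $B=[a,b)\subset[0,\infty)$ with $|B|\le\eta(e_t-a)$. These *blocks* partition $[0,e_t)$ and accumulate only at $e_t$. Maximality gives
$$\tfrac\eta2(e_t-a)<|B|\le\eta(e_t-a),\qquad e_t-a\le2(e_t-\sigma)\ \text{ for }\sigma\in B. \tag{9}$$
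Each block of $\mathcal D_{t-1}$ lies in a block of $\mathcal D_t$. Blocks to the left of $B$ are at least as long as $B$, so their endpoints are multiples of $|B|$. Let $a_t(\sigma)$ be the left endpoint of the block of $\mathcal D_t$ containing $\sigma$.

If $u_t\ne0$, then the blocks of $\mathcal D_t$ that meet $[0,e_{t-1})$ have lengths in $[\eta\kappa e_t/2,\eta e_t]$. By (9), there are at most $2/\eta$ of each length, and hence at most $CK$ in total.

*Step 2: energy supplied after a restart.* Define
$$E_t(e_s)=\langle P_tu-P_su,FP_tu-FP_su\rangle,\qquad s\le t,$$
and interpolate affinely. Since $F\in\mathcal M_{N,\varepsilon}$, we have $\varepsilon(e_t-\sigma)\le E_t(\sigma)\le e_t-\sigma$. By causality,
$$E_t(\sigma)=E_{t-1}(\sigma)+\langle u_t,y_t-R_t(\sigma)\rangle\quad\text{for }0\le\sigma\le e_{t-1}.$$
We round this recursion to the blocks. Set $U_t(\sigma)=E_t(\sigma)$ on $[e_{t-1},e_t)$ and
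$$U_t(\sigma)=U_{t-1}(\sigma)+\langle u_t,y_t-R_t(a_t(\sigma))\rangle\quad\text{on }[0,e_{t-1}). \tag{10}$$
Then
$$U_t(\sigma)-E_t(\sigma)=\sum_{j\le t:\ e_{j-1}>\sigma}\langle u_j,R_j(\sigma)-R_j(a_j(\sigma))\rangle .$$

Group the indices $j$ by the length $\ell$ of the block of $\mathcal D_j$ containing $\sigma$. Within a group, $a_j(\sigma)$ is constant and $\sum|u_j|^2\le2\ell/\eta$ by (9). By (6) and Cauchy–Schwarz, the group contributes at most $\ell\sqrt{2/\eta}$ in modulus. Summing over dyadic $\ell\le2\eta(e_t-\sigma)$ gives
$$|U_t(\sigma)-E_t(\sigma)|\le6\sqrt\eta\,(e_t-\sigma)=\tfrac\varepsilon2(e_t-\sigma).$$
Therefore
$$2c(e_t-\sigma)\le U_t(\sigma)\le2(e_t-\sigma). \tag{11}$$
Since $a_j(0)=0$, we also have $U_t(0)=E_t(0)=\langle P_tu,y\rangle$.

*Step 3: target contents.* Let $M_t(0)=\langle P_tu,y\rangle$ and
$$M_t(\sigma)=\inf_{0\le\sigma'<\sigma}\big(U_t(\sigma')-c(\sigma-\sigma')\big),\qquad0<\sigma\le e_t. \tag{12}$$
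By (11), the term indexed by $\sigma'$ is at least $c(e_t-\sigma')$. Letting $\sigma'\uparrow\sigma$ gives an upper bound, and we obtain
$$0\le M_t(\sigma)\le2(e_t-\sigma),\qquad M_t(a)-M_t(b)\ge c(b-a)\quad(a<b), \tag{13}$$
where the last inequality is immediate from (12). We will assign the content $M_t(a)-M_t(b)$ to each block $[a,b)\in\mathcal D_t$. By (13), these contents are positive and sum to $\langle P_tu,y\rangle$.

*Step 4: change of the targets.* Let $J=\lceil4(1+2/c)/\eta\rceil$. For a dyadic interval $B$ with left endpoint $a\le e_N$, define
$$d_B(j)=\frac1{|B|}\sum_{k=1}^J\big|R_j(a)-R_j(a-k|B|)\big|^2 .$$
By (6), $\sum_jd_B(j)\le J^2$. Moreover, $d_B=0$ if $a=0$.

Suppose that $u_t\neq0$ and that $B=[a,b)\in\mathcal D_t$ has $a<e_{t-1}$. Put $b'=\min(b,e_{t-1})$. We claim that, for $\sigma\in\{a,b'\}$,
$$\big|M_t(\sigma)-M_{t-1}(\sigma)-\langle u_t,y_t-R_t(a)\rangle\big|\le|u_t|\sqrt{|B|\,d_B(t)}. \tag{14}$$
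The left side vanishes if $\sigma=0$. Otherwise, the bounds in Step 3 show that the infima defining $M_t(\sigma)$ and $M_{t-1}(\sigma)$ can both be restricted to those $\sigma'$ with $c(\sigma-\sigma')\le2(e_t-\sigma)$. For such $\sigma'$, (9) gives
$$0\le a-a_t(\sigma')\le2(e_t-\sigma')\le2(1+2/c)(e_t-a)\le J|B|.$$
Thus $a_t(\sigma')=a-k|B|$ for an integer $0\le k\le J$. By (10), every remaining term of the infimum changes by $\langle u_t,y_t-R_t(a)\rangle$, up to an error bounded by the right side of (14). This proves the claim.

*Step 5: tanks.* At each time $s$ with $u_s\ne0$, open a tank $i=(s,B_0)$ for every $B_0\in\mathcal D_s$ that is not contained in $[0,e_{s-1})$. At time $t\ge s$, this tank *belongs* to the block of $\mathcal D_t$ containing $B_0$. Its profile is
$$w_i(j)=\Big(\mathbf 1_{j=s}+K\sum_Bd_B(j)\Big)^{1/2},$$
where the sum runs over dyadic $B\supseteq B_0$ with $\eta\kappa e_s/2\le|B|\le e_s$. The profile depends only on $P_su$. The sum has at most $CK$ terms, so $\|w_i\|^2\le CK^2$.

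A dyadic $B\supseteq B_0$ with $|B|>e_s$ has left endpoint zero, and hence $d_B=0$. Together with Step 1, this shows that
$$w_i(t)^2\ge Kd_B(t) \tag{15}$$
whenever $t>s$, $u_t\ne0$ and tank $i$ belongs to $B\in\mathcal D_t$.

We define the levels by induction, so that the tanks belonging to each block together hold its target content. If $u_t=0$, nothing changes. Otherwise, let $B=[a,b)\in\mathcal D_t$. Its target is $n_B=M_t(a)-M_t(b)\ge c|B|$. Its previously opened tanks hold $o_B=M_{t-1}(a)-M_{t-1}(b')>0$ if $a<e_{t-1}$, and $o_B=0$ otherwise. There are two cases.

If $b>e_{t-1}$ and $n_B\ge o_B$, leave the old tanks unchanged and give the new tank the content $n_B-o_B$. By (13) and (9), all such deposits together are at most
$$M_t(a_t(e_{t-1}))\le4|u_t|^2.$$
New tanks have $w_i(t)\ge1$, so they contribute at most $4|u_t|^2$ to the sum in (3).

In the remaining case, multiply the levels of the old tanks in $B$ by $\sqrt{n_B/o_B}$, and leave the new tank, if there is one, empty. Let $n_B'=M_t(a)-M_t(b')$. Either $b=b'$ and $n_B=n_B'$, or $n_B'\le n_B<o_B$. In both situations, (14) gives
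$$|n_B-o_B|\le|n_B'-o_B|\le2|u_t|\sqrt{|B|\,d_B(t)}.$$
The squared changes of the levels in $B$ therefore sum to
$$(\sqrt{n_B}-\sqrt{o_B})^2\le\frac{(n_B-o_B)^2}{n_B}\le\frac4c|u_t|^2d_B(t).$$
By (15), this block contributes at most $4|u_t|^2/(cK)$ to the sum in (3). There are at most $CK$ such blocks, which completes the proof. ∎

### C. A matching lower bound

We now choose the timing of the input adversarially, so that the contributions of different samples are almost orthogonal inside the model.

**Lemma 7.** Let $n\ge1$ and $N\ge2n^4+n$. There is $G\in\mathcal M_{N,\delta}$ such that the cost $q$ of any causal factorization satisfies
$$\frac{(1-\delta)^2}{16\pi^2}\sum_{s=1}^n\ln^2(s+1)\le nq+4q^2. \tag{16}$$

*Proof.* Take consecutive time intervals $I_1,\dots,I_n$ of $2n^3$ samples each, followed by times $\tau_1<\dots<\tau_n$. Define
$$Gu=\frac{1+\delta}2u+\frac{1-\delta}{2\pi}\sum_{r,s=1}^n\frac{\|u|_{I_r}\|}{s-r+1/2}\,\iota^{\tau_s}.$$
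The Toeplitz matrix with entries $1/(s-r+1/2)$ has symbol $\mathrm i\pi e^{-\mathrm i\theta/2}$ on $(0,2\pi)$, and hence norm at most $\pi$. It follows that $G\in\mathcal M_{N,\delta}$.

Take a causal factorization with $\|\phi(u)\|\le1$ and $\|Q\|=q$. We choose times $t_r\in I_r$ successively and put
$$u^r=\iota^{t_1}+\dots+\iota^{t_r},\qquad\Psi^r=\phi(u^r)u^r,\qquad\Psi^0=0.$$
Then $\psi^r=\Psi^r-\Psi^{r-1}$ is supported at $t_r$ and has norm at most one. Let $\Pi_r$ be the projection onto the times $\tau_r,\dots,\tau_n$. Since $\|\Psi^{r-1}\|^2\le n$, averaging over $I_r$ shows that we can choose $t_r$ with
$$q^{-2}|(S\Psi^{r-1})_{t_r}|^2+q^{-4}|(S\Pi_rS\Psi^{r-1})_{t_r}|^2\le n^{-2}. \tag{17}$$

As $\langle\Psi^r,S\Psi^r\rangle=\langle u^r,Gu^r\rangle=(1+\delta)r/2$, (17) gives $\langle\psi^r,S\psi^r\rangle\le1+2q/n$. Summation by parts, (2) and (17) now yield
$$\begin{aligned}
\sum_{s=1}^n|(S\Psi^s)_{\tau_s}|^2
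&=\sum_{r=1}^n\big(\|\Pi_rS\Psi^r\|^2-\|\Pi_rS\Psi^{r-1}\|^2\big)\\
&\le\sum_{r=1}^n\big(\|S\psi^r\|^2+2\langle\psi^r,S\Pi_rS\Psi^{r-1}\rangle\big)\le nq+4q^2.
\end{aligned}$$
On the other hand, (2) and $\|\phi(u)\|\le1$ imply
$$2|(S\Psi^s)_{\tau_s}|=|(Q\Psi^s)_{\tau_s}|\ge|(Gu^s)_{\tau_s}|\ge\frac{1-\delta}{2\pi}\ln(s+1).$$
Combining the last two displays proves (16). ∎

These lemmas solve the second half of Problem 1, which is our main result.

**Theorem 2.** There is an absolute constant $c_0>0$ and, for each $0<\delta<1$, a constant $C_\delta$ such that, for all $N\ge2$,
$$c_0(1-\delta)^2\ln^2N\le\sup_{G\in\mathcal M_{N,\delta}}\rho(G)\le C_\delta\ln^2N.$$

*Proof.* For $N\ge3$, apply Lemma 7 with $n=\lfloor(N/3)^{1/4}\rfloor$. Either $q>n$, or the right side of (16) is at most $5nq$. Both cases give the lower bound. For $N=2$, it follows from $\rho(I)\ge1$.

For the upper bound, given $u$, set $v_t=u_t$ if $|u_t|^2\ge\kappa e_t$ and $v_t=0$ otherwise. Then $v$ is regular, depends causally on $u$, and satisfies $\|P_t(u-v)\|^2\le N\kappa e_t$. Let $(\tilde Fu)_t$ be the projection of $(Fv)_t$ onto the span of $v_t$. Running the scheme of Lemma 6 on $v$ and applying Lemma 2 gives $\rho(\tilde F)\le CK^2$.

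Let $H=F-\tilde F$. We have $|(Fu-Fv)_t|\le\sqrt{N\kappa e_t}$ and $\sqrt{N\kappa}=\varepsilon/(2N)$, so the first inequality in (7) holds. If $v_t=u_t$, then
$$\langle u_t,(Hu)_t\rangle=\langle u_t,(Fu-Fv)_t\rangle\ge-\sqrt{N\kappa}\,e_t.$$
Otherwise, $\langle u_t,(Hu)_t\rangle=\langle u_t,(Fu)_t\rangle\ge-\sqrt\kappa\,e_t$. Thus the second inequality in (7) holds too. Since $G=\tilde F+(\varepsilon I+H)$, Lemmas 1 and 5 complete the proof. ∎

## VII. Scheduled linear models

The class (1) is motivated in [2, Example 1] by the scalar factorization $f(x)=g(x)x$ with $g\ge0$. This factorization has a causal analogue whose bound does not depend on the horizon. The growth in Theorems 1 and 2 thus comes from keeping $Q$ fixed.

**Theorem 3.** For every $G\in\mathcal P_N$, there are causal and passive linear operators $A(u)$, each with a scalar state, such that $P_tA(u)$ depends only on $P_tu$ and
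$$Gu=A(u)u,\qquad\|A(u)\|\le60 .$$

*Proof.* Fix $u$ and $y=Gu$. Define $w=A(u)v$ by $z_0=0$ and
$$z_t=\frac{2V_{t-1}z_{t-1}+\langle y_t+6u_t,v_t\rangle}{V_{t-1}+V_t+6|u_t|^2},\qquad w_t=z_ty_t+6r_t,\qquad r_t=v_t-z_tu_t.$$
If the denominator vanishes, then $u_t=y_t=0$ by (5), and we set $z_t=0$. For $v=u$, induction shows that $z_t=1$ whenever the denominator is nonzero. Hence $A(u)u=y$.

For any $v$, the recursion gives
$$2V_{t-1}(z_t-z_{t-1})=\langle y_t+6u_t,r_t\rangle. \tag{18}$$
Substituting $v_t=z_tu_t+r_t$, we obtain
$$\langle v_t,w_t\rangle=V_tz_t^2-V_{t-1}z_{t-1}^2+V_{t-1}(z_t-z_{t-1})^2+6|r_t|^2.$$
Thus $A(u)$ is passive and $6\|r\|^2\le\langle v,w\rangle$.

To bound the gain, define
$$W_s=\max_{s\le t\le N}\sum_{j=s+1}^t\big(|y_j|^2-5|u_j|^2\big).$$
By (5) and Cauchy–Schwarz, $0\le W_s\le5V_s$. Moreover, $W_N=0$ and $|y_t|^2-5|u_t|^2\le W_{t-1}-W_t$. Write $zy$ and $zu$ for the pointwise products. Summation by parts and (18) give
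$$\begin{aligned}
\|zy\|^2-5\|zu\|^2&\le\sum_tW_{t-1}(z_t^2-z_{t-1}^2)\le\sum_t2W_{t-1}z_t(z_t-z_{t-1})\\
&\le5\|r\|\big(\|zy\|+6\|zu\|\big).
\end{aligned}$$

Let $\|v\|=1$. Then $\|zu\|\le1+\|r\|$, so
$$\|zy\|^2\le5\|r\|\|zy\|+36(1+\|r\|)^2,$$
and hence $\|zy\|\le11\|r\|+6$. It follows that $6\|r\|^2\le\|w\|\le17\|r\|+6$. Therefore $\|r\|<19/6$ and $\|w\|<60$. ∎

## VIII. Illustrative example

Consider the system $G_\star$ of Example 1 and the $N-1$ trajectories (4). As in [2], let $L(G)$ be the sum of the squared output errors of a model $G$ on these data.

Suppose that $G$ has a causal factorization and $L(G)\le(N-1)/9$. In the notation of Lemma 3, causality gives
$$(N-1)\big(\beta_1-\tfrac43\big)^2+\sum_{t=2}^N\big(\beta_t+\tfrac23\big)^2\le\frac{N-1}9.$$
Hence $\beta_1\le5/3$ and, by the triangle inequality, $\sum_{t\ge2}(\beta_t)_-^2\ge(N-1)/9$. Lemma 3 then gives $\rho(G)\ge(N-1)/60$. Consequently, every causal factorization with $\|\phi(u)\|\le1$ satisfies
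$$L(G)+\gamma\|Q\|\ge(N-1)\min\{1/9,\ \gamma/60\}.$$
By comparison, since $\|G_\star u\|\le\frac{13}3\|u\|$, the noncausal features of Section IV attain a regularized cost below $9\gamma$ for every $N$.

Now let $N\to\infty$. No causal model on the infinite horizon with bounded features and bounded $Q$ reproduces all the responses (4) to within $1/3$, although every input involved has norm $\sqrt2$. This applies to the lifted FIR models of [4], whatever their filter length and number of branches. It also covers features that use output feedback, since past outputs are functions of past inputs.

## IX. Conclusion

We determined the worst-case value of the regularizer of [2] when the model is causal by construction. It has order $N$ for passive Lipschitz systems and order $\log^2N$ for strictly incrementally passive ones. A single linear state with scheduled dynamics removes the dependence on the horizon.

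The features in our upper bounds are built from the system itself, so these bounds describe the best possible feature map and do not provide a learning algorithm. Two questions remain open. For incrementally passive systems without a margin, our results only place the cost between the orders $\log^2N$ and $N$. We also do not know whether the scheduled models of Theorem 3 admit a tractable representer theorem.
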